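\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\md}{\mathfrak{m}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Regret Below the Square Root for a Class of Continuous-Time Linear--Quadratic Reinforcement Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the episodic linear--quadratic reinforcement learning problems of Huang, Jia and Zhou, which have a scalar state, no running control cost, and a volatility that depends on state and control. The best known regret over $N$ episodes is $O(N^{3/4})$ up to logarithmic factors. We give a model-free policy gradient algorithm whose regret is $O(\sqrt N e^{-\sigma\sqrt{T\log N}})$ when there is a terminal cost and $O(N^{1/3})$ when there is none. Here $T$ is the length of an episode and $\sigma$ is the volatility of the optimally controlled state. Both bounds include the cost of time discretization. The algorithm explores only when the remaining cost of the episode is small. We prove that both rates are locally minimax optimal up to constant factors, among all learning algorithms, whenever $\sigma>0$ and the noise is not effectively one-dimensional. For one-dimensional noise we show that the optimal rate is $\log N$.
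\end{abstract}

\section{Introduction}

Linear--quadratic (LQ) control is the usual first test for a theory of learning in dynamical systems, since its solution is explicit once the coefficients are given \citep{YZ}. In many applications the control also changes the size of the noise. Portfolio selection is the standard example \citep{ZL}. Such problems can be well posed even when control is free of charge \citep{CLZ}.

Reinforcement learning (RL) addresses the case of unknown coefficients. For diffusions, \citet{WZZ} formulated exploration through randomized policies, and \citet{JZ} derived policy gradients that can be computed from trajectories without estimating the coefficients. Regret bounds are best understood when the noise is additive. In that case \citet{BGHZ} obtain nearly logarithmic regret under an identifiability condition, and \citet{STZ} obtain square-root regret up to logarithms. Both papers estimate the drift. For exploratory policy improvement and $q$-learning outside the LQ class, see \citet{TZ}.

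For volatility that depends on state and control, \citet{HJZ} studied LQ problems with a scalar state and no running control cost. Their model-free algorithm has regret $O(N^{3/4})$ over $N$ episodes, and its feedback gain has mean-squared error $O(n^{-1/2})$ in episode $n$, both up to logarithmic factors. \citet{HZ} obtained the same regret with data-driven exploration, and we know of no better bound for this class. \citet{HJZ} leave open whether square-root regret is possible or whether the diffusion dynamics prevent it.

The discrete-time theory suggests that the square root should be the final answer. Under a fixed linear feedback the learner sees only the closed-loop drift. With additive noise, this forces regret of order $\sqrt N$ over $N$ steps whenever an unseen change of the model moves the optimal gain \citep{SF,ZS}. \citet{Liu} shows that this condition separates square-root from logarithmic local minimax regret, and \citet{VZL} study the corresponding question for singular control costs.

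The same obstruction is present in the class of \citet{HJZ}. We show that the optimal regret is nevertheless of smaller order than $\sqrt N$. The reason is that the dynamics are homogeneous in state and control. Perturbing the feedback gain yields the same information at every level of the state, whereas its cost is proportional to the remaining cost of the episode. The learner can therefore wait until information is cheap.

\paragraph{Main Contributions}
Let $T$ be the length of an episode, $H$ the weight of the terminal cost, and $\sigma$ the volatility of the optimally controlled state. Define
\begin{equation}\label{eq:rho}
\rho_N=\begin{cases}\sqrt N\,\exp\bigl(-\sigma\sqrt{T\log N}\bigr)&\text{if }H>0,\\[2pt] N^{1/3}&\text{if }H=0.\end{cases}
\end{equation}
\begin{enumerate}
\item[(1)] We give a model-free policy gradient algorithm with regret $O(\rho_N)$ and mean-squared error $O(\rho_n/n)$ for every problem in the class (Theorems \ref{thm:conv} and \ref{thm:regret}). It needs no knowledge of $N$ or $\sigma$ and no bound on the coefficients. It observes the state on a grid and holds each action constant between grid times. The regret is that of the controls actually applied.
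\item[(2)] We prove a matching local minimax lower bound, valid for all algorithms, when $\sigma>0$ and the diffusion coefficients have rank at least two (Theorem \ref{thm:lower}). In particular, the constant $\sigma\sqrt T$ in the exponent cannot be improved.
\item[(3)] When that rank is one, as in the numerical example of \citet{HJZ}, the optimal order is $\log N$ (Theorems \ref{thm:lower} and \ref{thm:log}). This last upper bound uses a separate algorithm, which is model-based and observes the state continuously.
\end{enumerate}

Several ingredients come from earlier work. Exploring when it is cheap is the principle of the opportunistic bandits of \citet{WGL}, where the price is an exogenous load. In our problem the price is the controlled state itself. Waiting for a rare state before experimenting also appears, for a different adaptive control problem, in \citet{CJia}. Exploration covariance proportional to the squared state is used by \citet{WPLW}. Our gradient is a reweighted form of that of \citet{JZ}. We combine it with the expanding projections of \citet{And}, as \citet{HJZ} do, and with the averaging of \citet{Rup} and \citet{PJ}. The lower bound applies Le Cam's two-point method along a direction unseen under the optimal feedback, a choice of direction that follows \citet{SF}. What we add is the exploration rule, the comparison of information with regret through the time spent at small states, and the resulting rates.

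Section \ref{sec:problem} sets up the problem and Section \ref{sec:algo} describes the algorithm. Section \ref{sec:regret} proves the upper bounds, Section \ref{sec:opt} treats optimality, and Section \ref{sec:concl} concludes. The estimates used in Section \ref{sec:regret} are proved in the appendix.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{Classical Stochastic LQ Control}

Let $W$ be an $m$-dimensional Brownian motion. A control is a progressively measurable $\R^l$-valued process $u$ with $\E\int_0^T|u|^2\dd t<\infty$. The scalar state solves
\begin{equation}\label{eq:sde}
\dd x(t)=\bigl(Ax(t)+B^\top u(t)\bigr)\dd t+\bigl(Cx(t)+Du(t)\bigr)^\top\dd W(t),\qquad x(0)=x_0\ne0,
\end{equation}
where $A\in\R$, $B\in\R^l$, $C\in\R^m$, $D\in\R^{m\times l}$, and $M=D^\top D$ is positive definite. In the notation of \citet{HJZ}, the entries of $C$ are $C_j$ and the rows of $D$ are $D_j^\top$. We call $\md=(A,B,C,D)$ the \emph{model}. The objective is to maximize
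\[
J(u)=\E\Bigl[-\frac12\int_0^TQx(t)^2\dd t-\frac12Hx(T)^2\Bigr],
\]
where $Q,H\ge0$. We exclude the trivial case $Q=H=0$ and write $J^*$ for the optimal value.

For a gain $\psi\in\R^l$, let $x^\psi$ be the state under the feedback $u=\psi x$. It is a geometric Brownian motion with volatility $|C+D\psi|$, and $\E x^\psi(t)^2=x_0^2e^{a(\psi)t}$, where
\begin{equation}\label{eq:a}
a(\psi)=2A+2B^\top\psi+|C+D\psi|^2=a(\phi^*)+(\psi-\phi^*)^\top M(\psi-\phi^*)
\end{equation}
and $\phi^*=-M^{-1}(B+D^\top C)$. The gain $\phi^*$ is optimal. We write
\[
x^*=x^{\phi^*},\qquad \sigma=|C+D\phi^*|.
\]
Since $D^\top(C+D\phi^*)=-B$, we have $\sigma>0$ unless $B=0$ and $C$ lies in the range of $D$. Finally, put
\[
w(t)=H+Q(T-t),\qquad \cE(u,\psi)=\E\int_0^Tw(t)|u(t)-\psi x(t)|^2\dd t .
\]

We regard $l,m,T,Q,H,x_0$ as fixed. The letter $c$ denotes a positive constant that may change at each occurrence, and a subscript shows any dependence on further parameters. Except in Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}, where one model is fixed, all constants and all thresholds meant by ``$n$ large'' are uniform over compact sets of models. We write $\|\cdot\|_p$ for the $L^p(\PP)$ norm.

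\begin{lemma}\label{lem:basic}
Let $u$ be a control with state $x$.
\begin{enumerate}
\item[(a)] $c^{-1}\cE(u,\phi^*)\le J^*-J(u)\le c\,\cE(u,\phi^*)$.
\item[(b)] Let $|\psi|\le\Gamma$ and let $x^\psi$ be driven by the same Brownian motion as $x$. Then
\[
w(t)\,\E|x(t)-x^\psi(t)|^2\le c_\Gamma\,\cE(u,\psi),\qquad 0\le t\le T.
\]
Consequently, for every $\lambda>0$,
\begin{equation}\label{eq:compare}
\PP\bigl(w(t)x(t)^2\le\lambda\bigr)\le\PP\bigl(w(t)x^\psi(t)^2\le4\lambda\bigr)+c_\Gamma\,\cE(u,\psi)/\lambda,
\end{equation}
and the same holds with $x$ and $x^\psi$ interchanged in the two probabilities.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ solve $P'+a(\phi^*)P+Q=0$ with $P(T)=H$. Solving this linear equation shows that $c^{-1}w\le P\le cw$. By It\^o's formula and \eqref{eq:a}, the drift of $Px^2$ is $-Qx^2+P|D(u-\phi^*x)|^2$. Hence
\[
J(u)=-\frac12P(0)x_0^2-\frac12\E\int_0^TP\,|D(u-\phi^*x)|^2\dd t,
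\]
which gives (a).

For (b), put $v=u-\psi x$ and $y=x-x^\psi$. Then $y(0)=0$ and
\[
\dd y=\bigl((A+B^\top\psi)y+B^\top v\bigr)\dd t+\bigl((C+D\psi)y+Dv\bigr)^\top\dd W .
\]
Gr\"onwall's inequality gives $\E y(t)^2\le c_\Gamma\E\int_0^t|v|^2\dd s$. Multiply by $w(t)$ and use that $w$ is nonincreasing. If $wx^2\le\lambda$ and $wy^2\le\lambda$, then $w(x^\psi)^2\le4\lambda$. So Markov's inequality gives \eqref{eq:compare}, and the interchanged version follows in the same way.
\end{proof}

\subsection{Learning Algorithms and Regret}

The learner controls \eqref{eq:sde} in episodes $n=1,2,\dots$, each started at $x_0$ and driven by a fresh Brownian motion $W_n$. The model is unknown. The weights $Q$ and $H$ can be read from the observed rewards, so we treat them as known.

A \emph{learning algorithm} specifies $u_n(t)$ as a measurable function of $t$, an independent random seed, the earlier paths $x_1,\dots,x_{n-1}$, and the path $x_n$ up to time $t$. For each model under consideration and each number of episodes, we require that the resulting equations have a weak solution, unique in law, with square-integrable controls. The regret in episode $n$ and the cumulative regret are
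\[
r_n(\md)=J^*-J(u_n),\qquad R_N(\md)=\sum_{n=1}^Nr_n(\md).
\]
The expectation in $J(u_n)$ is over all sources of randomness. \citet{HJZ} evaluate each randomized policy under its averaged continuous-time dynamics. The definition above charges for exploration as theirs does, and also for sampling and holding the actions.

\section{A Continuous-Time RL Algorithm}\label{sec:algo}

\subsection{Discretization and Policy Parameterization}

Episode $n$ uses the grid $t_i=i\Delta_n$, where
\[
\Delta_n=T\,2^{-\lceil q\log_2n\rceil},\qquad q=\tfrac58\ \text{ if }H>0,\qquad q=\tfrac23\ \text{ if }H=0 .
\]
For $H>0$ this is the order of step size used by \citet{HJZ}. In both cases
\begin{equation}\label{eq:mesh}
\Delta_n\le Tn^{-q}\le c\rho_n/n .
\end{equation}
The algorithm keeps a probing gain $\theta$ and an exploiting gain $\phi$. At time $t_i$ it first chooses a type of step. It then draws a fresh $\xi\sim\mathcal N(0,I_l)$ and applies, on $[t_i,t_{i+1})$, the constant action
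\begin{equation}\label{eq:action}
u=\begin{cases}(\theta+\xi)\,x(t_i)&\text{in a \emph{probing} step},\\ (\phi+\sqrt{\Delta_n}\,\xi)\,x(t_i)&\text{in an \emph{exploiting} step}.\end{cases}
\end{equation}
Both policies are Gaussian, with covariance proportional to $x(t_i)^2$. The small noise in an exploiting step serves only to keep the state almost surely nonzero at grid times; see Lemma \ref{lem:step}.

\subsection{Exploration Schedule}

Probing steps are grouped into \emph{rounds} $k=1,2,\dots$, and a round may extend over many episodes. It is complete when its probing steps have total length $T$. This total is reached exactly, because each step size divides all earlier ones. The rest of that episode is spent exploiting, and the next round starts with the next episode.

Let $k_n$ be the round to which episode $n$ belongs. While the round is incomplete, the algorithm probes at $t_i$ if and only if
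\begin{equation}\label{eq:rule}
w(t_i)\,x_n(t_i)^2\le\lambda_n,\qquad\text{where}\quad
\lambda_n=\begin{cases}n/k_n^2&\text{if }n<k_n^4,\\ \infty&\text{if }n=k_n^4.\end{cases}
\end{equation}
The second case is a deadline: it completes round $k$ no later than episode $k^4$. By induction,
\begin{equation}\label{eq:kn}
n^{1/4}\le k_n\le n .
\end{equation}

The motivation for \eqref{eq:rule} is as follows. After $k$ rounds, exploitation loses about $1/k$ per episode. One more round lowers this by about $1/k^2$, which is worth about $n/k^2$ over the next $n$ episodes. By Lemma \ref{lem:basic}(a), probing costs about $w(t)x(t)^2$ per unit time. The rule compares these two quantities.

\subsection{Policy Iteration and Projections}

Round $k$ uses the probing gain $\theta_k$ and produces the gradient estimate
\begin{equation}\label{eq:G}
G_k=\frac1{2T}\sum_{\text{probing steps of round }k}\xi\,\frac{x(t_{i+1})^2-x(t_i)^2}{x(t_i)^2}.
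\end{equation}
Here $\xi$ is the derivative with respect to $\theta$ of the log-density of the probing policy. Up to sign and scale, each summand is therefore the usual product of score and temporal difference, for the fixed critic $-x^2/2$, divided by $x(t_i)^2$. We drop the running reward because it does not depend on the current $\xi$. After the division, a probe at a small state is as informative as one at a large state.

Let $\Pi_k$ be the projection onto the centered ball of radius $b_k=(1+\log k)^{1/4}$. Starting from $\theta_1=0$, we set
\begin{equation}\label{eq:update}
\theta_{k+1}=\Pi_{k+1}(\theta_k-\gamma_kG_k),\qquad \gamma_k=k^{-3/4},\qquad \bar\theta_k=\frac1k\sum_{j=1}^k\theta_j .
\end{equation}
The exploiting gain in episode $n$ is $\phi_n=\bar\theta_{k_n}$. Both gains used in that episode have norm at most $b_n$.

\subsection{The Algorithm}

Algorithm \ref{alg} collects these steps. None of $A,B,C,D$ is estimated.

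\begin{algorithm}[ht]
\caption{Policy gradient with probing at small states}\label{alg}
\begin{algorithmic}
\State Set $k=1$, $\theta_1=0$, and the probing time $s=0$.
\For{$n=1,2,\dots$}
\State Set $k_n=k$ and $\phi_n=\bar\theta_k$, compute $\lambda_n$, and start from $x_n(0)=x_0$.
\For{$i=0,\dots,T/\Delta_n-1$}
\If{$s<T$ and $w(t_i)x_n(t_i)^2\le\lambda_n$}
\State Take a probing step with gain $\theta_k$, and set $s\gets s+\Delta_n$.
\Else
\State Take an exploiting step with gain $\phi_n$.
\EndIf
\EndFor
\If{$s=T$}
\State Compute $\theta_{k+1}$ from \eqref{eq:G} and \eqref{eq:update}. Set $k\gets k+1$ and $s\gets0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

The analysis rests on two facts proved in the appendix. The first, Lemma \ref{lem:sa}, says that accuracy is governed by the number of rounds, regardless of when the probes occur. For all $p\ge2$ and $K\ge1$,
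\begin{equation}\label{eq:sa}
\|\theta_k-\phi^*\|_p\le c_pk^{-1/3},\qquad \Bigl\|\sup_{k\ge K}|\bar\theta_k-\phi^*|\Bigr\|_p\le c_pK^{-1/2}.
\end{equation}
The second, Lemma \ref{lem:rounds}, says that the rule \eqref{eq:rule} completes enough rounds. For some $\varepsilon>0$,
\begin{equation}\label{eq:rounds}
\PP(k_n<\varepsilon n/\rho_n)\le cn^{-2}.
\end{equation}

Let $\cF_{n-1}$ be the information available before episode $n$, and define
\[
\cA_n=\bigl\{|\theta_{k_n}-\phi^*|\le1,\ |\phi_n-\phi^*|\le n^{-1/16}\bigr\}\in\cF_{n-1}.
\]
By \eqref{eq:kn}, Markov's inequality and \eqref{eq:sa} with $p=48$,
\begin{equation}\label{eq:good}
\PP(\cA_n^c)\le c\sum_{k\ge n^{1/4}}k^{-16}+c\,\bigl(n^{1/16}n^{-1/8}\bigr)^{48}\le cn^{-3}.
\end{equation}
We also use the bounds $c^{-1}n^{1/3}\le\rho_n\le\sqrt n$.

\subsection{Convergence of $\phi_n$}

\begin{theorem}\label{thm:conv}
For every model, Algorithm \ref{alg} has the following properties.
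\begin{enumerate}
\item[(a)] $\phi_n\to\phi^*$ almost surely.
\item[(b)] $\E|\phi_n-\phi^*|^2+\E[1/k_n]\le c\rho_n/n$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The supremum in \eqref{eq:sa} is nonincreasing in $K$ and tends to zero in $L^2$, so it tends to zero almost surely. Since $k_n\ge n^{1/4}$, this proves (a).

For (b), put $K=\varepsilon n/\rho_n$. The left-hand side is bounded for bounded $n$, so we may assume that $K\ge1$. Splitting according to whether $k_n\ge K$, we obtain from \eqref{eq:sa} and \eqref{eq:rounds} that
\[
\E|\phi_n-\phi^*|^2+\E[1/k_n]\le\frac cK+\bigl((b_n+|\phi^*|)^2+1\bigr)\frac c{n^2}\le\frac{c\rho_n}n. \qedhere
\]
\end{proof}

\subsection{Regret Bound}

\begin{theorem}\label{thm:regret}
For every model and all $N\ge1$, the regret of Algorithm \ref{alg} satisfies
\[
R_N\le\begin{cases}c\,\sqrt N\exp\bigl(-\sigma\sqrt{T\log N}\bigr)&\text{if }H>0,\\[2pt] c\,N^{1/3}&\text{if }H=0.\end{cases}
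\]
The constant $c$ is uniform over compact sets of models.
\end{theorem}

\begin{proof}
Let $\tau_n$ be the total length of the probing steps in episode $n$. For any control and any gain $\phi$,
\[
\cE(u,\phi^*)\le2\cE(u,\phi)+c|\phi-\phi^*|^2\sup_t\E x(t)^2 .
\]
Apply this inequality and Lemmas \ref{lem:basic}(a) and \ref{lem:episode} conditionally on $\cF_{n-1}$. On $\cA_n\cap\{\lambda_n<\infty\}$, both gains have norm at most $|\phi^*|+1$. The conditional regret of episode $n$ is then at most
\[
c\Bigl(|\phi_n-\phi^*|^2+\Delta_n+\frac n{k_n^2}\,\E[\tau_n\mid\cF_{n-1}]\Bigr).
\]
In every case it is at most $c\exp(cb_n^2)$.

We have $\lambda_n=\infty$ only if $n$ is a fourth power. Together with \eqref{eq:good}, this shows that the episodes in which $\lambda_n=\infty$ or $\cA_n$ fails contribute at most
\[
cN^{1/4}\exp\bigl(c\sqrt{1+\log N}\bigr)\le cN^{1/3}\le c\rho_N .
\]

Next we bound the cost of probing. Each round contains probing time $T$, so on every path
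\[
\sum_{n=1}^N\frac{n\tau_n}{k_n^2}=\sum_{j=1}^N\sum_{n=j}^N\frac{\tau_n}{k_n^2}\le\sum_{j=1}^N\sum_{k\ge k_j}\frac T{k^2}\le2T\sum_{j=1}^N\frac1{k_j}.
\]
Theorem \ref{thm:conv}(b) and \eqref{eq:mesh} now give
\[
R_N\le c\rho_N+c\sum_{n=1}^N\frac{\rho_n}n .
\]

It remains to note that $\rho_n\le c(n/N)^{1/4}\rho_N$ for $n\le N$, so that the last sum is at most $c\rho_N$. This is clear if $H=0$. If $H>0$, it follows from
\[
\sigma\sqrt T\bigl(\sqrt{\log N}-\sqrt{\log n}\bigr)\le\sigma\sqrt{T\log(N/n)}\le\tfrac14\log(N/n)+\sigma^2T. \qedhere
\]
\end{proof}

\section{Optimality of the Regret Bound}\label{sec:opt}

An algorithm that always uses one gain has zero regret in any model for which that gain is optimal. A lower bound must therefore involve more than one model. Fix $\md=(A,B,C,D)$ and, for $N\ge2$, let
\[
\mathcal U_N=\bigl\{(A',B',C,D):\ |A'-A|+|B'-B|\le(\log N)^{-1/2}\bigr\},\qquad
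R_N^*=\inf\ \sup_{\md'\in\mathcal U_N}R_N(\md').
\]
The infimum is over all learning algorithms. They may know $N$ and the center $\md$, and they may observe the state continuously. We write $\rank(C,D)$ for the rank of the $m\times(1+l)$ matrix with blocks $C$ and $D$. It equals one exactly when $l=1$ and $C$ is a multiple of $D$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There is a constant $c$, depending on $\md$, such that the following hold for all large $N$.
\begin{enumerate}
\item[(a)] If $\rank(C,D)\ge2$ and $\sigma>0$, then $R_N^*\ge c^{-1}\rho_N$.
\item[(b)] In all cases, $R_N^*\ge c^{-1}\log N$.
\end{enumerate}
\end{theorem}

We first construct the alternative models. Fix a unit vector $\nu\in\R^m$ with $D^\top\nu\ne0$, and put
\[
\md_h=(A+h\nu^\top C,\ B+hD^\top\nu,\ C,\ D).
\]
The optimal gain of $\md_h$ is $\phi^*_h=\phi^*-hM^{-1}D^\top\nu$. Run a given algorithm for $N$ episodes in the model $\md$, under a probability $\PP$, and define
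\[
S_n=Cx_n+Du_n,\qquad \eta_n=\frac{\nu^\top S_n}{|S_n|^2}\,S_n,
\]
with $\eta_n=0$ where $S_n=0$. Then $|\eta_n|\le1$ and $S_n^\top\eta_n=\nu^\top S_n$. By Girsanov's theorem, the probability
\begin{equation}\label{eq:girsanov}
\dd\PP_h=\exp\Bigl(\sum_{n=1}^N\Bigl[h\int_0^T\eta_n^\top\dd W_n-\frac{h^2}2\int_0^T|\eta_n|^2\dd t\Bigr]\Bigr)\dd\PP
\end{equation}
adds $h\nu^\top S_n$ to the drift of $x_n$ and leaves the law of the seed unchanged. By uniqueness in law, $\PP_h$ describes the same algorithm in the model $\md_h$. The relative entropy of $\PP$ with respect to $\PP_h$ is $h^2\mathcal I_N/2$, where
\[
\mathcal I_N=\sum_{n=1}^N\E\int_0^T|\eta_n|^2\dd t\le NT .
\]

\begin{lemma}\label{lem:twopoint}
There is $c_0>0$ with the following property. If $0<h\le1$ and $h^2\mathcal I_N\le1/4$, then for every nonempty $I\subset\{1,\dots,N\}$,
\[
\sum_{n\in I}\bigl(r_n(\md)+r_n(\md_h)\bigr)\ge c_0|I|h^2 .
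\]
The constant $c_0$ does not depend on the algorithm. For fixed $C,D,\nu$, it is uniform over bounded sets of $(A,B)$.
\end{lemma}

\begin{proof}
For processes $f=(f_n)$, define the random seminorm
\[
[f]=\Bigl(\frac1{|I|}\sum_{n\in I}\int_0^Tw|f_n|^2\dd t\Bigr)^{1/2}.
\]
Let $x_n^*$ be the optimal state of $\md$ driven by $W_n$. Choose $\chi>0$ such that $\PP\bigl(\int_0^Tw(x_1^*)^2\dd t<8\chi^2\bigr)\le1/16$. By Markov's inequality, the probability that at least half of the episodes in $I$ have an integral below $8\chi^2$ is at most $1/8$. Hence $\PP([x^*]\ge2\chi)\ge7/8$.

Put $d=|M^{-1}D^\top\nu|>0$. We may assume that $\sum_{n\in I}r_n(\md)\le c_0|I|h^2$. Lemma \ref{lem:basic} then gives
\[
\E\bigl([x-x^*]^2\bigr)+\E\bigl([u-\phi^*x]^2\bigr)\le c\,c_0h^2 .
\]
If $c_0$ is small, then with probability at least $7/8$ we have both $[x-x^*]\le\chi$ and $[u-\phi^*x]\le\chi dh/2$. So, with $\PP$-probability at least $3/4$,
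\[
[u-\phi_h^*x]\ge dh\,[x]-[u-\phi^*x]\ge\chi dh/2 .
\]
The relative entropy is at most $1/8$, so by Pinsker's inequality the total variation distance between $\PP$ and $\PP_h$ is at most $1/4$. The last event therefore has $\PP_h$-probability at least $1/2$. Lemma \ref{lem:basic}(a), applied in $\md_h$, gives $\sum_{n\in I}r_n(\md_h)\ge c^{-1}|I|\chi^2d^2h^2$. Decrease $c_0$ if necessary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Put $S^*=C+D\phi^*$, so that $|S^*|=\sigma$. The column space of $(C,D)$ is spanned by $S^*$ and the range of $D$. By the rank assumption, some vector $Dz$ is not a multiple of $S^*$. Let $\nu$ be its normalized component orthogonal to $S^*$. Then $\nu^\top S^*=0$ and $D^\top\nu\ne0$.

We bound the information $\mathcal I_N$ in terms of the regret. Write $v_n=u_n-\phi^*x_n$, so that $S_n=S^*x_n+Dv_n$ and $\nu^\top S_n=\nu^\top Dv_n$. Wherever $x_n\ne0$,
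\[
|\eta_n|\le\frac{2|Dv_n|}{\sigma|x_n|}.
\]
Indeed, if $|Dv_n|\le\sigma|x_n|/2$ then $|S_n|\ge\sigma|x_n|/2$, and otherwise the right-hand side exceeds one. Thus, for every $\lambda>0$,
\[
|\eta_n|^2\le\mathbf 1_{\{wx_n^2\le\lambda\}}+\frac{c\,w|v_n|^2}\lambda .
\]
Integrating, and using \eqref{eq:compare} with $\psi=\phi^*$ and Lemma \ref{lem:basic}(a), we obtain
\begin{equation}\label{eq:info}
\mathcal I_N\le N\,F(\lambda)+\frac{c\,R_N(\md)}\lambda,\qquad\text{where}\quad F(\lambda)=\int_0^T\PP\bigl(w(t)x^*(t)^2\le4\lambda\bigr)\dd t .
\end{equation}

Take $\lambda=\kappa\rho_N^2/N$ with a constant $\kappa>0$. We claim that $F(\lambda)\le c/\rho_N$ for a suitable $\kappa$. Write $x^*(t)=x_0\exp(\mu t+\sigma\bar W(t))$, where $\bar W$ is a scalar Brownian motion.

If $H>0$, choose $4\kappa=Hx_0^2e^{-2|\mu|T}$. Since $\lambda=\kappa e^{-2\sigma\sqrt{T\log N}}$ and $w\ge H$, the event $w(t)x^*(t)^2\le4\lambda$ implies $\bar W(t)\le-\sqrt{T\log N}$. This has probability at most $N^{-1/2}\le1/\rho_N$.

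If $H=0$, choose $\kappa=1$, so that $\lambda=1/\rho_N$. The set of $t$ with $Q(T-t)x^*(t)^2\le4\lambda$ has length at most $4\lambda Q^{-1}\sup_tx^*(t)^{-2}$. The supremum is integrable, so the claim holds in this case too.

If $R_N(\md)>\rho_N$, there is nothing to prove. Otherwise \eqref{eq:info} gives $\mathcal I_N\le c_1N/\rho_N$, with $c_1\ge1$ independent of the algorithm. Take $h^2=\rho_N/(4c_1N)$. Then $h\le N^{-1/4}$, so $\md_h\in\mathcal U_N$ for large $N$. Lemma \ref{lem:twopoint} with $I=\{1,\dots,N\}$ yields
\[
R_N(\md)+R_N(\md_h)\ge\frac{c_0}{4c_1}\,\rho_N .
\]

(b) Take any unit vector $\nu$ with $D^\top\nu\ne0$. Choose $\delta=c^{-1}(\log N)^{-1/2}\le1$ so that $\md_s\in\mathcal U_N$ for $0\le s\le\delta$. Let $h_n=(4nT)^{-1/2}$, which is at most $\delta/2$ for $n\ge1/(T\delta^2)$. For such $n$, apply Lemma \ref{lem:twopoint} to the first $n$ episodes, with base model $\md_s$ and $I=\{n\}$. Since $\mathcal I_n\le nT$, we get
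\[
r_n(\md_s)+r_n(\md_{s+h_n})\ge\frac{c_0}{4nT},\qquad0\le s\le\delta/2 .
\]
The map $s\mapsto r_n(\md_s)$ is nonnegative, and it is measurable by \eqref{eq:girsanov}. Integrating gives
\[
\frac1\delta\int_0^\delta r_n(\md_s)\dd s\ge\frac{c_0}{16nT}.
\]
Now sum over $1/(T\delta^2)\le n\le N$ and note that $1/(T\delta^2)=O(\log N)$.
\end{proof}

\subsection{One-Dimensional Noise}

The rank condition in Theorem \ref{thm:lower}(a) is necessary. When the rank is one, there is a gain that removes the noise, and all other gains are equally informative about $B$.

\begin{theorem}\label{thm:log}
There is a learning algorithm, using continuous observation and feedback, such that $R_N\le c\log(N+1)$ for every model with $\rank(C,D)=1$.
\end{theorem}

\begin{proof}
Here $l=1$ and $C=-\phi^\circ D$ for some $\phi^\circ\in\R$, so $\phi^*=\phi^\circ-B/M$. Put $\alpha=A+B\phi^\circ$. Under the feedback gain $\phi^\circ+z$,
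\[
\log\frac{x(t)}{x_0}=\Bigl(\alpha+Bz-\frac{Mz^2}2\Bigr)t+zD^\top W(t).
\]
Use the gains $\psi=-1,0,1$ in the first three episodes. The quadratic variations $TM(\psi-\phi^\circ)^2$ of the logarithm determine $M$ and $\phi^\circ$. Use the gain $\phi^\circ$ in the fourth episode, which determines $\alpha$. From then on, every episode with $z\ne0$ reveals
\[
Y_n=\frac1z\Bigl(\frac1T\log\frac{x_n(T)}{x_0}-\alpha+\frac{Mz^2}2\Bigr)=B+\frac{D^\top W_n(T)}T .
\]
These variables are independent with law $\mathcal N(B,M/T)$, however the values of $z$ are chosen.

Take $z=1$ in episode five. In episode $n\ge6$, take $z=-\Pi_n(\bar Y_n)/M$, where $\bar Y_n$ is the mean of $Y_5,\dots,Y_{n-1}$. This value is almost surely nonzero.

By Lemma \ref{lem:basic}(a) and \eqref{eq:a}, an episode with gain $\psi$ has regret at most $c|\psi-\phi^*|^2e^{c|\psi-\phi^*|^2}$. Once $b_n\ge|B|$, the gain in episode $n$ is within $|\bar Y_n-B|/M$ of $\phi^*$. Since $\bar Y_n-B$ is a centered Gaussian variable with variance $M/(T(n-5))$, we get $r_n\le c/n$ for large $n$. The finitely many earlier episodes have bounded gains and hence bounded regret.
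\end{proof}

\begin{corollary}\label{cor:minimax}
As $N\to\infty$, up to constant factors depending on $\md$,
\[
R_N^*\asymp\begin{cases}
\log N&\text{if }\rank(C,D)=1,\\
N^{1/3}&\text{if }\rank(C,D)\ge2,\ \sigma>0,\ H=0,\\
\sqrt N\exp\bigl(-\sigma\sqrt{T\log N}\bigr)&\text{if }\rank(C,D)\ge2,\ \sigma>0,\ H>0.
\end{cases}
\]
\end{corollary}

\begin{proof}
The lower bounds are Theorem \ref{thm:lower}. The sets $\mathcal U_N$ lie in one compact set of models, so the constants in Theorems \ref{thm:regret} and \ref{thm:log} are uniform over them. The optimal volatility of a model in $\mathcal U_N$ differs from $\sigma$ by at most $c(\log N)^{-1/2}$. This changes $\rho_N$ by at most a constant factor.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the LQ problems of \citet{HJZ}, the diffusion dynamics do not force the exponent $3/4$. A model-free policy gradient method has regret $O(\sqrt N)$ in every model, and $o(\sqrt N)$ whenever $\sigma>0$ or $H=0$. When $\sigma>0$ and $\rank(C,D)\ge2$, no algorithm, model-based or not, improves on it by more than a constant factor in the local minimax sense.

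Several questions remain. Corollary \ref{cor:minimax} omits one degenerate case: $l\ge2$, $B=0$ and $C$ in the range of $D$. Theorem \ref{thm:regret} holds there, but we have no matching lower bound. We have not shown that the logarithmic rate for rank one can be reached by a model-free method from sampled data. Our constants are not optimized and can be large, in particular because the projection radius grows slowly. Finally, as in \citet{HJZ} and \citet{HZ}, the state is scalar and there is no running control cost. Without these assumptions the optimal gain generally depends on time, and our proofs do not apply.

\appendix

\section{Additional Details about Proofs}

We use the martingale form of Rosenthal's inequality \citep[Theorem 2.12]{HH}, combined with Doob's inequality. For $p\ge2$ and $\R^l$-valued martingale differences $d_j$ with respect to a filtration $(\mathcal H_j)$,
\begin{equation}\label{eq:rosenthal}
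\E\max_{k\le K}\Bigl|\sum_{j\le k}d_j\Bigr|^p\le c_p\,\E\Bigl(\sum_{j\le K}\E\bigl[|d_j|^2\mid\mathcal H_{j-1}\bigr]\Bigr)^{p/2}+c_p\sum_{j\le K}\E|d_j|^p .
\end{equation}

\subsection{Moment Estimates}

Let $X^\psi$ solve \eqref{eq:sde} with initial state $1$ and the constant action $u\equiv\psi$. By linearity, a step with the held action $\psi x(t_i)$ produces $x(t_i+s)=x(t_i)X^\psi(s)$, where $X^\psi$ is driven by the Brownian increments of that step.

\begin{lemma}\label{lem:step}
For $p\ge2$ and $0\le s\le T$,
\[
\|X^\psi(s)-1\|_p\le c_p(1+|\psi|)\sqrt s,\qquad
\bigl|\E X^\psi(s)^2-1-s\,a(\psi)\bigr|\le c(1+|\psi|^2)s^2 .
\]
If $\psi$ is a nondegenerate Gaussian vector independent of $W$, then $X^\psi(s)\ne0$ almost surely.
\end{lemma}

\begin{proof}
The process $X^\psi-1$ starts at zero and solves a linear equation with coefficients $A,C$ and forcing terms of size at most $c(1+|\psi|)$. The first bound follows from the Burkholder--Davis--Gundy and Gr\"onwall inequalities.

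The moments $m_j(s)=\E X^\psi(s)^j$ satisfy
\[
m_1'=Am_1+B^\top\psi,\qquad m_2'=(2A+|C|^2)m_2+2(B+D^\top C)^\top\psi\,m_1+|D\psi|^2 .
\]
Hence $|m_1(s)-1|\le c(1+|\psi|)s$ and $|m_2(s)-1|\le c(1+|\psi|^2)s$. It follows that $|m_2'(s)-a(\psi)|\le c(1+|\psi|^2)s$, and integration gives the second bound.

Finally, for a given path of $W$, the map $\psi\mapsto X^\psi(s)$ is affine and positive at $\psi=0$. Its zero set therefore has Lebesgue measure zero.
\end{proof}

For a grid $t_i=i\Delta$ with $T/\Delta$ an integer, define
\[
\mathcal T(\phi,\lambda,\Delta)=\Delta\sum_{t_i<T}\PP\bigl(w(t_i)x^\phi(t_i)^2\le\lambda/4\bigr).
\]

\begin{lemma}\label{lem:episode}
Fix gains with $|\theta|,|\phi|\le\Gamma$, a step size $\Delta$, and $\lambda\in(0,\infty]$. Consider an episode made of steps of the form \eqref{eq:action}. Suppose that the type of each step is decided before its $\xi$ is drawn, and that probes occur only at grid times with $w(t_i)x(t_i)^2\le\lambda$. Let $\tau$ be the total length of the probing steps.
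\begin{enumerate}
\item[(a)] $\sup_t\E x(t)^2+\cE(u,\phi)\le ce^{c\Gamma^2}$.
\item[(b)] If $\lambda<\infty$, then $\cE(u,\phi)\le ce^{c\Gamma^2}(\Delta+\lambda\,\E\tau)$.
\item[(c)] If $\lambda<\infty$ and a probe occurs at every such grid time, then $\E\tau\ge c_\Gamma^{-1}\mathcal T(\phi,\lambda,\Delta)-\Delta/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi$ be the gain sampled at $t_i$. Its conditional second moment is at most $c(1+\Gamma^2)$. Lemma \ref{lem:step} therefore gives
\[
\E x(t_i+s)^2\le\bigl(1+c(1+\Gamma^2)s\bigr)\E x(t_i)^2,\qquad 0\le s\le\Delta .
\]
Iterating yields $\sup_t\E x(t)^2\le ce^{c\Gamma^2}$. Within a step,
\[
u-\phi x(t_i+s)=x(t_i)\bigl[(\psi-\phi)+\phi\,(1-X^\psi(s))\bigr].
\]
Given the past, the bracket has second moment at most $c(1+\Gamma^4)\Delta$ in an exploiting step and at most $c(1+\Gamma^4)$ in a probing step. This completes (a). In a probing step we also have $w(t_i+s)x(t_i)^2\le\lambda$, which gives (b).

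In the setting of (c), $\E\tau=\Delta\sum_{t_i<T}\PP(w(t_i)x(t_i)^2\le\lambda)$. Apply the interchanged form of \eqref{eq:compare} at level $\lambda/4$, and then (b):
\[
\mathcal T(\phi,\lambda,\Delta)\le\E\tau+c_\Gamma\,\cE(u,\phi)/\lambda\le c_\Gamma\bigl(\E\tau+\Delta/\lambda\bigr). \qedhere
\]
\end{proof}

\subsection{Mean Increment}

Let $\cG_k$ be the information available at the start of round $k$, and put $e_k=\theta_k-\phi^*$. Because of the deadline, round $k$ ends after a deterministically bounded number of steps.

\begin{lemma}\label{lem:grad}
We have $G_k=Me_k+\beta_k+\zeta_k$, where $\beta_k$ and $\zeta_k$ are $\cG_{k+1}$-measurable and, for $p\ge2$,
\[
|\beta_k|\le cb_k^2k^{-5/8},\qquad\E[\zeta_k\mid\cG_k]=0,\qquad\E\bigl[|\zeta_k|^p\mid\cG_k\bigr]\le c_p(1+|\theta_k|)^{2p}.
\]
\end{lemma}

\begin{proof}
Work conditionally on $\cG_k$, and number all subsequent steps by $j$. Let $\E_j$ denote expectation given the past at the start of step $j$. Let $\delta_j$ be the length of step $j$ if it is a probing step of round $k$, and zero otherwise. Then $\delta_j$ is known at the start of the step and $\sum_j\delta_j=T$. Also $\delta_j\le Tk^{-5/8}$, because round $k$ takes place in episodes $n\ge k$.

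The contribution of step $j$ to $G_k$ is
\[
g_j=\frac1{2T}\,\xi\bigl(X^{\theta_k+\xi}(\delta_j)^2-1\bigr).
\]
By \eqref{eq:a}, $\E_j[\xi\,a(\theta_k+\xi)]=2Me_k$. Using Lemma \ref{lem:step} and the identity $X^2-1=2(X-1)+(X-1)^2$, we get
\[
\Bigl|\E_jg_j-\frac{\delta_j}TMe_k\Bigr|\le c(1+|\theta_k|^2)\delta_j^2,\qquad
\E_j|g_j|^p\le c_p(1+|\theta_k|)^{2p}\delta_j^{p/2}.
\]
Set $\beta_k=\sum_j\E_jg_j-Me_k$ and $\zeta_k=\sum_j(g_j-\E_jg_j)$. Summing the first inequality bounds $\beta_k$. The variable $\zeta_k$ is a finite sum of martingale differences. Its moment bound follows from \eqref{eq:rosenthal}, since $\sum_j\delta_j=T$ and $\sum_j\delta_j^{p/2}\le T^{p/2}$.
\end{proof}

\subsection{Error of the Averaged Iterates}

\begin{lemma}\label{lem:sa}
The two bounds in \eqref{eq:sa} hold.
\end{lemma}

\begin{proof}
It suffices to treat $p\ge12$. We use the following standard smoothness property of $L^p$ \citep[cf.][]{Pin}. If $\E[Y\mid X]=0$, then
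\begin{equation}\label{eq:smooth}
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
\end{equation}
This is trivial if $X=0$. Otherwise the function $f(s)=\|X+sY\|_p^2$ is positive, has $f'(0)=0$, and satisfies $f''\le2(p-1)\|Y\|_p^2$ by H\"older's inequality.

\emph{The iterates.} Let $\mu>0$ be the least eigenvalue of $M$. Choose $k_0$ such that, for $k\ge k_0$,
\[
b_k\ge|\phi^*|+1,\qquad\gamma_k\|M\|\le1,\qquad\mu\gamma_k\ge2/k .
\]
The error before projection is
\[
\tilde e_{k+1}=(I_l-\gamma_kM)e_k-\gamma_k\zeta_k-\gamma_k\beta_k,
\]
and $|e_{k+1}|\le|\tilde e_{k+1}|$ for $k\ge k_0$. For such $k$, Lemma \ref{lem:grad} and \eqref{eq:smooth} give
\[
\|\tilde e_{k+1}\|_p\le\bigl((1-\mu\gamma_k)^2\|e_k\|_p^2+c_p\gamma_k^2b_k^4\bigr)^{1/2}+c\gamma_kb_k^2k^{-5/8}.
\]
Square this using $(y+z)^2\le(1+\mu\gamma_k)y^2+(1+(\mu\gamma_k)^{-1})z^2$. Since $\gamma_kb_k^4\le ck^{-2/3}$, we obtain
\[
\|\tilde e_{k+1}\|_p^2\le(1-\mu\gamma_k)\|e_k\|_p^2+c_p\gamma_kk^{-2/3}.
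\]
If $\|e_k\|_p^2\le Lk^{-2/3}$ with $L\ge2c_p/\mu$, the right-hand side is at most
\[
Lk^{-2/3}(1-\mu\gamma_k/2)\le Lk^{-2/3}(1-1/k)\le L(k+1)^{-2/3}.
\]
All these norms are bounded for $k\le k_0$. By induction,
\begin{equation}\label{eq:crude}
\|e_k\|_p+\|\tilde e_{k+1}\|_p\le c_pk^{-1/3}\qquad\text{for all }k\text{ and }p.
\end{equation}
This is the first bound in \eqref{eq:sa}. With Lemma \ref{lem:grad} it also gives $\|\zeta_k\|_p\le c_p$.

\emph{The projections.} Put $\pi_k=e_{k+1}-\tilde e_{k+1}$. For $k\ge k_0$, the projection ball contains the unit ball around $\phi^*$. So $\pi_k=0$ unless $|\tilde e_{k+1}|>1$, and always $|\pi_k|\le|\tilde e_{k+1}|$. Hence $|\pi_k|\le|\tilde e_{k+1}|^6$. Using \eqref{eq:crude} with $6p$ in place of $p$, we get $\|\pi_k\|_p\le c_pk^{-2}$ for all $k$.

\emph{The averages.} The update can be written as
\[
Me_j=\frac{e_j-e_{j+1}+\pi_j}{\gamma_j}-\beta_j-\zeta_j .
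\]
Summation by parts gives
\[
M\sum_{j=1}^ke_j=\frac{e_1}{\gamma_1}-\frac{e_{k+1}}{\gamma_k}+\sum_{j=2}^k\Bigl(\frac1{\gamma_j}-\frac1{\gamma_{j-1}}\Bigr)e_j+\sum_{j=1}^k\Bigl(\frac{\pi_j}{\gamma_j}-\beta_j\Bigr)-\sum_{j=1}^k\zeta_j .
\]
For each of the five terms, take the maximum over $k\le K$ and then the $L^p$ norm.
\begin{itemize}
\item The first term is a constant.
\item The second is at most $c_p\bigl(\sum_{k\le K}k^{5p/12}\bigr)^{1/p}\le c_pK^{5/12+1/p}$.
\item The third is at most $c_p\sum_{j\le K}j^{-7/12}\le c_pK^{5/12}$.
\item The fourth is at most $c_p\sum_{j\le K}\bigl(j^{-5/4}+b_j^2j^{-5/8}\bigr)\le c_p\sqrt K$.
\item The fifth is at most $c_p\sqrt K$, by \eqref{eq:rosenthal} and $\|\zeta_j\|_p\le c_p$.
\end{itemize}
As $p\ge12$, we conclude that
\[
\Bigl\|\max_{k\le K}k\,|\bar\theta_k-\phi^*|\Bigr\|_p\le c_p\sqrt K .
\]
The maximum of $|\bar\theta_k-\phi^*|$ over $2^jK\le k<2^{j+1}K$ therefore has norm at most $c_p(2^jK)^{-1/2}$. Summing over $j\ge0$ proves the second bound in \eqref{eq:sa}.
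\end{proof}

In particular \eqref{eq:good}, which uses only \eqref{eq:kn} and \eqref{eq:sa}, is now established.

\subsection{Number of Completed Rounds}

\begin{lemma}\label{lem:small}
There are constants $\kappa$ and $c$ such that, for large $n$,
\[
\mathcal T(\phi,\lambda,\Delta)\ge\frac1{c\rho_n}
\quad\text{whenever}\quad
|\phi-\phi^*|\le2n^{-1/16},\quad\Delta\le2Tn^{-5/8},\quad\lambda\ge\frac{\kappa\rho_n^2}n .
\]
\end{lemma}

\begin{proof}
Suppose first that $H=0$, so that $\rho_n^2/n=n^{-1/3}$. For $t\ge T(1-n^{-1/3})$ we have $\E[w(t)x^\phi(t)^2]\le cn^{-1/3}$. If $\kappa$ is large, Markov's inequality gives $\PP(w(t)x^\phi(t)^2\le\lambda/4)\ge1/2$. For large $n$, this time window contains at least $Tn^{-1/3}/(2\Delta)$ grid times below $T$. Hence $\mathcal T\ge T/(4\rho_n)$.

Now suppose that $H>0$, and put $L=\log n$. The variable $\log|x^\phi(t)/x_0|$ has the law of $\mu_\phi t+\sigma_\phi\sqrt t\,Z$. Here $Z$ is standard normal, $|\mu_\phi|\le c$, and $\sigma_\phi=|C+D\phi|\ge\sigma-cn^{-1/16}$. Let
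\[
z=\sqrt L-\sigma\sqrt T-1,
\]
which is at least one for large $n$. For $t\ge T(1-L^{-1/2})$,
\[
\sigma_\phi\sqrt t\,z\ge\sigma\sqrt T\,(1-L^{-1/2})\,z-cn^{-1/16}\sqrt L\ge\sigma\sqrt{TL}-c .
\]
The event $Z\le-z$ therefore implies
\[
w(t)x^\phi(t)^2\le ce^{-2\sigma\sqrt{TL}}=c\rho_n^2/n\le\lambda/4,
\]
provided $\kappa$ is large. Since $z^2/2=L/2-(\sigma\sqrt T+1)\sqrt L+O(1)$, the standard lower bound on the Gaussian tail gives
\[
\PP(Z\le-z)\ge\frac{e^{-z^2/2}}{cz}\ge\frac{e^{\sqrt L}}{c\sqrt L\,\rho_n}\ge\frac{\sqrt L}{c\rho_n}.
\]
For large $n$, the window $t\ge T(1-L^{-1/2})$ contains at least $TL^{-1/2}/(2\Delta)$ grid times below $T$. Summing over them proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rounds}
There is $\varepsilon>0$ such that \eqref{eq:rounds} holds.
\end{lemma}

\begin{proof}
It suffices to consider large $n$. Put $K=\varepsilon n/\rho_n$, with $\varepsilon$ to be chosen. Define the progress made in episode $j$ by
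\[
\ell_j=\begin{cases}1&\text{if a round is completed in episode }j,\\ \tau_j/T&\text{otherwise},\end{cases}
\]
where $\tau_j$ is the probing time in that episode. Before episode $n$, exactly $k_n-1$ rounds are completed and the total probing time is at most $Tk_n$. Hence
\begin{equation}\label{eq:progress}
\sum_{j<n}\ell_j\le2k_n .
\end{equation}

Let $\tilde\tau_j$ be the probing time that episode $j$ would have, with the same noise, if the test $s<T$ were removed from Algorithm \ref{alg} during that episode. If no round is completed in episode $j$, the test has no effect and $\tilde\tau_j=\tau_j$. Otherwise $\ell_j=1$. In both cases $\ell_j\ge\tilde\tau_j/T$.

Let $n/2\le j<n$, and work on the event $\mathcal B_j=\cA_j\cap\{k_j<K\}\in\cF_{j-1}$. There, by \eqref{eq:rule} and \eqref{eq:mesh},
\[
|\phi_j-\phi^*|\le2n^{-1/16},\qquad\lambda_j\ge\frac{\rho_n^2}{2\varepsilon^2n},\qquad\Delta_j\le2Tn^{-q}\le\frac{c\rho_n}n .
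\]
If $\lambda_j=\infty$, then $\ell_j=1$. If $\lambda_j<\infty$ and $2\kappa\varepsilon^2\le1$, we apply Lemma \ref{lem:episode}(c) with $\Gamma=|\phi^*|+1$, together with Lemma \ref{lem:small}. This gives
\[
\E[\ell_j\mid\cF_{j-1}]\ge\frac1{c\rho_n}-\frac{c\varepsilon^2}{\rho_n},
\]
with $c$ independent of $\varepsilon$. So there is $\delta\in(0,1]$, independent of $\varepsilon$, such that $\E[\ell_j\mid\cF_{j-1}]\ge\delta/\rho_n$ on $\mathcal B_j$ for all small $\varepsilon$. Fix such an $\varepsilon$ with $\varepsilon\le\delta/18$.

Put $Y_j=\ell_j$ on $\mathcal B_j$ and $Y_j=1$ elsewhere. Then $0\le Y_j\le1$ and $\E[Y_j\mid\cF_{j-1}]\ge\delta/\rho_n$. There are at least $n/3$ indices $j$ in $[n/2,n)$, and $e^{-y}\le1-y/2$ on $[0,1]$. Successive conditioning gives
\[
\E\exp\Bigl(-\sum_{n/2\le j<n}Y_j\Bigr)\le\exp\Bigl(-\frac{\delta n}{6\rho_n}\Bigr)\le e^{-3K}.
\]
If $k_n<K$ and all the events $\cA_j$ with $n/2\le j<n$ occur, then all the corresponding $\mathcal B_j$ occur. In that case $\sum_jY_j\le2K$ by \eqref{eq:progress}. Markov's inequality and \eqref{eq:good} now yield
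\[
\PP(k_n<K)\le e^{-K}+\sum_{n/2\le j<n}\PP(\cA_j^c)\le e^{-\varepsilon\sqrt n}+cn^{-2}\le cn^{-2}. \qedhere
\]
\end{proof}

\end{document}
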